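# The approximation limit for description length reconstruction of hyperedges in bounded-degree networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent group interactions can be inferred from a pairwise network by searching for the hypergraph that describes the network most briefly. Zang, Zhang, and Kirkley recently proposed a description length for this task, together with a fast local search that carries no performance guarantee. Here we determine, up to an absolute constant, the best worst-case guarantee available to any efficient search on networks of bounded degree, assuming P ≠ NP. For every sufficiently large fixed $\Delta$, it is NP-hard to approximate the minimum description length within a constant times $\ln\Delta$ on networks of maximum degree $\Delta$. This holds even when hyperedges of bounded size give a short description. Conversely, a greedy search comes within a factor $O(\ln\Delta)$ on all large $N$-node networks with $\Delta\le\ln N$, whereas the original search can miss the optimum by a factor approaching $\Delta/2$. The lower bound uses a Coxeter group to build networks in which no hyperedge below a fixed power of $N$ in size can combine several planted groups to advantage.

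## I. Introduction

Many networks record only the pairwise traces of interactions among larger groups. A principled way to recover these groups is to choose the collection that compresses the network best [1–3]. Zang, Zhang, and Kirkley [1] give a minimum description length (MDL) objective of this kind that allows overlapping, incompletely observed hyperedges of any size. They show that its exact minimizer is statistically optimal at leading order for one planted interaction of known, growing size. For general networks they optimize the objective by local search, and leave open how close this or any other efficient method comes to the minimum.

Theory for hypergraph reconstruction has concentrated on recovery thresholds in random models [4–6]. The closest worst-case results concern other ways of covering edges by groups of small total size. That problem is NP-complete when the groups must be cliques [7]. It is also NP-hard when each group may hold at most a fixed number $k\ge3$ of edges [8], and a related network design problem is hard to approximate within some constant [9]. For disjoint groups of bounded size, the number of uncovered edges can be minimized to within a factor of two [10]. Logarithmic lower bounds are known for general set cover [11–13].

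These lower bounds rely on a hard restriction on which groups may be used, and the objective of Ref. [1] has no comparable restriction. It penalizes the size of a hyperedge only logarithmically. A sparse network with components of size $N^{o(1)}$ is therefore described cheaply by one hyperedge per component, however intricate the components are. A reduction must exclude good hyperedges up to polynomial size, and it must do so in a network where every node has a bounded neighborhood.

Here we give such a reduction, and an algorithm that matches it. Assuming P ≠ NP, the best polynomial-time approximation factor on networks of large fixed maximum degree $\Delta$ is $\Theta(\ln\Delta)$. The worst-case factor of the search in Ref. [1] is at least $\Delta/2$, so it can be reduced to logarithmic order and no further. To our knowledge, neither a guarantee nor a hardness result was previously known for this objective.

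## II. Reconstruction objective

Let $G=(V,E)$ be a simple graph with $N$ nodes, $m$ edges, and maximum degree at most $\Delta\ge2$. Write $M=\binom N2$ and $\rho=m/M$, and assume $0<\rho<1$. We measure code lengths in nats, which does not affect their ratios.

### A. Description lengths

A *description* is a set $H$ of hyperedges, each with at least three nodes, together with an owner for every edge. The owner is either a hyperedge containing both endpoints or the background. A hyperedge $h$ has $s_h$ nodes, $P_h=\binom{s_h}{2}$ pairs, and $e_h$ owned edges, and the background owns $e_0$ edges. As in Ref. [1], we require $e_h/P_h\ge\rho$. The objective of Ref. [1] is

$$
L=L_{\rm base}+\sum_{h\in H}\Big[L_{\rm model}(s_h)-P_hD_{\rm KL}(e_h/P_h\,\|\,\rho)\Big],\tag{1}
$$

where $D_{\rm KL}$ is the Bernoulli divergence and

$$
L_{\rm base}=m\ln\frac1\rho+(M-m)\ln\frac1{1-\rho},\qquad
L_{\rm model}(s)=\ln\frac{s(s-1)(N-1)}{N}+\ln\binom Ns .
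$$

We write $L^\star$ for the minimum of $L$ over all descriptions.

We use two estimates, derived in Appendix A. First, every description satisfies

$$
L\ \ge\ e_0\ln\frac1\rho+\sum_{h\in H}\Big[s_h\ln\frac N{s_h}+e_h\ln\frac{P_h}{e_h}\Big].\tag{2}
$$

All terms on the right are nonnegative, and the degree bound gives

$$
\frac{P_h}{e_h}\ge\frac{s_h-1}{\Delta},\qquad \frac1\rho\ge\frac{N-1}{\Delta}.\tag{3}
$$

Second, call a nonempty set of edges a *piece*. If it has $e$ edges and $s$ endpoints, its *price* is $\psi=s\ln N+2e\ln s$. Any partition of $E$ into pieces yields a description whose hyperedges are endpoint sets of pieces and whose length is

$$
L\ \le\ 2m+\sum_{\rm pieces}\psi .\tag{4}
$$

### B. The approximation limit

**Proposition 1.** There are absolute constants $C_1,C_2,C_3>0$ and $\Delta_0$ with the following properties.

**(a)** For every fixed $\Delta\ge\Delta_0$ there is a constant $s_0$ for which the following problem is NP-hard. Given a graph of maximum degree at most $\Delta$ and a number $L_0$, distinguish between these cases:

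- Some description whose hyperedges have at most $s_0$ nodes has $L\le L_0$.
- Every description, with hyperedges of any size, has $L>(C_1\ln\Delta)L_0$.

**(b)** A deterministic polynomial-time algorithm finds, for every graph of maximum degree at most $\Delta$, a description with

$$
L\le (C_2\ln\Delta)(L^\star+m).\tag{5}
$$

If $\Delta\le\ln N$ and $N\ge300$, then $L^\star\ge m$, and so $L\le(2C_2\ln\Delta)L^\star$.

**(c)** Unless every problem in NP can be solved in quasipolynomial time, no polynomial-time algorithm approximates $L^\star$ within $C_3\ln\ln N$ on graphs of maximum degree at most $\ln N$.

Part (b) matches both lower bounds up to a constant factor. Section III gives the algorithm, and Sec. IV gives the hard networks.

## III. Reconstruction algorithm

### A. Optimization strategy

The algorithm starts with all edges unassigned and repeats three steps until none remain.

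1. In the graph of unassigned edges, form the ball of every radius around every seed node.
2. In each ball containing an edge, find a subgraph with the largest number of edges per node. This takes polynomial time [14].
3. Among these subgraphs and all single unassigned edges, take one with the lowest price per edge $\psi/e$. Make it a piece and mark its edges as assigned.

The pieces are then converted into a description as in Eq. (4).

Selection by price per edge is the classical greedy rule for set cover [15]. It has been used for subgraph covers [3], and combined with densest subgraphs of neighborhoods to construct spanners [16]. The additional observation here is that a dense hyperedge with $s$ nodes contains a comparably dense part of radius $O(\ln s)$. The surrounding ball may have $s^{O(\ln\Delta)}$ nodes, but the price depends only on the logarithm of this number. This loss adds to the usual greedy loss and does not multiply it. Appendix B proves Proposition 1(b).

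### B. Computational scaling

Suppose we only wish to compete with descriptions whose hyperedges have at most $s$ nodes. The proof then uses radii up to $2+\log_2s$ only, and Eq. (5) holds with $L^\star$ replaced by this restricted minimum.

With the radius capped, each ball has $s^{O(\ln\Delta)}$ nodes, and each round changes only $s^{O(\ln\Delta)}$ balls. There are at most $m$ rounds, so keeping the candidates in a priority queue gives total time $s^{O(\ln\Delta)}N\ln N$. For fixed $s$ and $\Delta$ this is nearly linear. By Proposition 1(a), once $\Delta\ge\Delta_0$ and $s\ge s_0$, arbitrary polynomial time can improve the guarantee by at most a constant factor unless P = NP.

## IV. Hard networks

### A. Networks that stall a bounded search

The search of Ref. [1] starts from $H=\varnothing$ and accepts only moves that lower $L$. Its first hyperedge must consist of an edge and at most $a_{\max}$ further nodes, with $a_{\max}=10$ by default.

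**Proposition 2.** Fix $\Delta\ge3$ and $a_{\max}$. There are $\Delta$-regular graphs with $N\to\infty$ on which this search returns $L\ge[\Delta/2-o(1)]L^\star$, whatever its seeds and beam widths.

*Proof.* Take many disjoint copies of a fixed $\Delta$-regular graph of girth greater than $a_{\max}+2$, which exists by Ref. [17]. A candidate with $s\le a_{\max}+2$ nodes spans at most $s-1$ edges. Its divergence term in Eq. (1) is therefore at most $(s-1)\ln(1/\rho)\le(s-1)\ln N$, while its model cost is at least $s\ln(N/s)$. For large $N$ no move is accepted, and the search returns $L_{\rm base}\ge[\Delta/2-o(1)]N\ln N$. Using each copy as a piece in Eq. (4) gives $L^\star\le N\ln N+O(N)$. ∎

### B. Networks that are hard for every algorithm

We reduce from formulas in which each clause has three literals on distinct variables and each variable occurs in five clauses. Feige [12] showed that, for some constant $\epsilon_0>0$, it is NP-hard to distinguish satisfiable formulas of this kind from those in which every assignment violates at least a fraction $\epsilon_0$ of the clauses. We call the latter *far from satisfiable*.

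A family of node sets *covers* an edge if one of its sets contains both endpoints.

**Proposition 3.** For every integer $\ell\ge1$ there are positive integers $\tau$, $s_0$, and $d\le2^{O(\ell)}$, and a number $0<\alpha\le1/2$, with the following property. A formula of size $n$ can be converted in time $n^{2^{O(\ell)}}$ into a $d$-regular graph whose number of nodes satisfies

$$
\ln N\ge\max\{d(1+\ln s_0),\ (2/\alpha)\ln(2d)\},\tag{6}
$$

and for which both of the following hold.

**(a)** If the formula is satisfiable, all edges are covered by a family of sets of at most $s_0$ nodes each, with total size $\tau N$.

**(b)** Suppose the formula is far from satisfiable. If a family of sets of at most $N^\alpha$ nodes each has total size $S$ and leaves $m'$ edges uncovered, then

$$
S+\alpha m'\ge\ell\tau N.\tag{7}
$$

Taking $m'=0$ gives a statement that does not involve the MDL objective. Covering a bounded-degree graph by sets of bounded size is hard to approximate within a factor $\Omega(\ln d)$, even for an algorithm that may use sets of size $N^\alpha$.

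*Outline of the construction.*

- We encode the formula as a covering problem in which *labels* cover edge *colors*, adapting the set cover reduction of Lund and Yannakakis [11].
- Each node sees only a bounded *window* of the formula. Edges mix the windows well enough that useful labels must be chosen consistently across the network.
- Colors act as generators of a Coxeter group, and nearby colors commute exactly when one label covers both. This forces any set of at most $N^\alpha$ nodes to behave like a single label at each of its nodes. We pass to a finite group by reducing integer matrices modulo a large number, as Margulis did to obtain graphs of large girth [18].
- Finally we replace each node by many copies, which makes uncovered edges expensive.

Appendix C gives the proof.

*Proof of Proposition 1(a) and (c).* Apply Proposition 3 and put $L_0=2\tau N\ln N$. If the formula is satisfiable, assign each edge to one set that covers it. Since $2m=dN$, Eqs. (4) and (6) give a description with hyperedges of at most $s_0$ nodes and

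$$
L\le\tau N\ln N+dN(1+\ln s_0)\le L_0 .
$$

If the formula is far from satisfiable, take any description and apply Eq. (7) to its hyperedges with at most $N^\alpha$ nodes. These contribute at least $\frac12S\ln N$ to Eq. (2). Each edge they leave uncovered is owned by a larger hyperedge or by the background. By Eqs. (3) and (6), it contributes at least $\ln[(N^\alpha-1)/d]\ge\frac\alpha2\ln N$. Hence

$$
L\ge\tfrac12(S+\alpha m')\ln N\ge\frac\ell4L_0 .
$$

For part (a), take $\ell$ to be a small enough constant multiple of $\ln\Delta$, rounded down, so that $d\le\Delta$. For fixed $\Delta$ the reduction runs in polynomial time.

For part (c), take $\ell=\lceil\ln\ln n\rceil$. The reduction runs in quasipolynomial time, so $\ln\ln N=O(\ell)$, and Eq. (6) gives $d\le\ln N$. ∎

## V. Conclusion

On networks of large fixed maximum degree $\Delta$, the description length of Ref. [1] can be approximated efficiently within a factor of order $\ln\Delta$. No better order is possible unless P = NP. The factor is attained by a search that is still centered on seeds, but whose radius grows with the hyperedges it is looking for.

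These are worst-case statements about the length $L$. They do not bound recovery accuracy or the relative saving $1-L/L_{\rm base}$, and they are consistent with the good benchmark performance reported in Ref. [1]. The constant $C_1$ obtained here is very small. It remains open to find the sharp constant, and to find the correct factor when $\Delta$ is much larger than any power of $\ln N$.

## Appendix A: Bounds on the description length

Define

$$
\Phi=e_0\ln\frac1\rho+\sum_h\Big[L_{\rm model}(s_h)+e_h\ln\frac{P_h}{e_h}\Big].
$$

Expanding the divergences in Eq. (1) gives

$$
L-\Phi=(M-m)\ln\frac1{1-\rho}+\sum_h(P_h-e_h)\ln\frac{1-\rho}{1-e_h/P_h},
$$

where a term with $e_h=P_h$ is zero. By $\ln x\le x-1$, the first term lies in $[0,m]$. Since $e_h/P_h\ge\rho$, the term for $h$ likewise lies in $[0,e_h]$. Thus $\Phi\le L\le\Phi+2m$. For $3\le s\le N$ we also have

$$
s\ln(N/s)\le L_{\rm model}(s)\le s\ln N,
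$$

and Eq. (2) follows.

Now take a partition of $E$ into pieces. A single-edge piece goes to the background, where it adds $\ln(1/\rho)\le2\ln N\le\psi$ to $\Phi$. Any other piece becomes a hyperedge and adds at most $\psi$. If its density is below $\rho$, we return its edges to the background, which lowers $\Phi$. We then merge hyperedges with identical node sets, which also lowers $\Phi$. The result is a valid description with $\Phi\le\sum\psi$, proving Eq. (4).

## Appendix B: Proof of Proposition 1(b)

**Step 1 (a cheap candidate).** Suppose that some $s$ nodes span at least $k\ge s$ unassigned edges, and put $\nu=k/s$. Repeatedly deleting nodes of degree below $\nu$ leaves a nonempty subgraph of minimum degree at least $\nu$.

Let $U_i$ be the ball of radius $i$ around a fixed node in this subgraph, so that $|U_1|\ge\nu$. Take the first $i\ge1$ with $|U_{i+1}|\le2|U_i|$. Then $2^{i-1}\nu\le s$, so $i\le1+\log_2(s^2/k)$. The set $U_{i+1}$ spans at least $\nu|U_i|/2\ge\nu|U_{i+1}|/4$ edges.

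The ball of radius $i+1$ examined by the algorithm contains $U_{i+1}$ and has at most $\Delta^{i+2}$ nodes. Its densest subgraph therefore has price per edge at most

$$
\frac{4s}{k}\ln N+2\ln\Delta\,\Big[3+\log_2\frac{s^2}{k}\Big].\tag{B1}
$$

In addition, a single edge is always available at price $2\ln N+2\ln2\le4\ln N$.

**Step 2 (charging).** Charge each edge the price per edge of the piece that takes it. Fix any description, and consider one of its hyperedges, with $s$ nodes and $e$ owned edges. Number these edges in reverse order of assignment.

At the start of the round that assigns the $k$th edge, at least $k$ of them are unassigned. Its charge is thus at most $4\ln N$ for $k\le s$, and at most Eq. (B1) for $k>s$. Since $e\le\Delta s/2$,

$$
\sum_{s<k\le e}\frac1k\le\ln\Delta,\qquad\sum_{k\le e}\ln\frac{s^2}{k}\le e\ln\frac{s^2}{e}+e .
$$

The total charge on the hyperedge is therefore at most

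$$
O(\ln\Delta)\Big[\min(s,e)\ln N+e\ln\frac{s^2}{e}+e\Big].\tag{B2}
$$

**Step 3 (comparison).** We have $\min(s,e)\ln s\le e\ln(s^2/e)+e$. This is immediate for $e\le s$. For $e>s$ it follows from $s\ln s=s\ln(s^2/e)+s\ln(e/s)$.

Writing $\ln N=\ln(N/s)+\ln s$ and using $s^2\le3\binom s2$, we bound Eq. (B2) by

$$
O(\ln\Delta)\Big[s\ln\frac Ns+e\ln\frac{\binom s2}{e}+e\Big].
$$

By Eq. (3), a background edge is charged at most $4\ln N\le4\ln(1/\rho)+4\ln(2\Delta)$. Summing and comparing with Eq. (2), the total price is $O(\ln\Delta)(L+m)$, where $L$ is the length of the fixed description. Equation (4) now gives Eq. (5).

**Step 4 (the additive term).** Let $\Delta\le\ln N$ and $N\ge300$. A hyperedge with $s_h\le\sqrt N$ contributes at least $\frac12s_h\ln N\ge\frac12s_h\Delta\ge e_h$ to Eq. (2). By Eq. (3), every edge not owned by such a hyperedge contributes at least $\ln[(\sqrt N-1)/\ln N]\ge1$. Hence $L^\star\ge m$. ∎

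## Appendix C: Proof of Proposition 3

### 1. Setting

We use three published results.

*Parallel repetition* [19]. Suppose that a two-prover game with seven answers per question cannot be won with probability above $1-\eta$. Then $t$ independent copies cannot all be won with probability above $2^{-\kappa t}$, where $\kappa>0$ depends only on $\eta$.

*Hypercontractivity* [20]. Consider a product of finite probability spaces whose atoms all have probability at least $\lambda$. Let $T_\eta$ be the averaging operator that keeps each coordinate with probability $\eta$ and otherwise resamples it. Then $\|T_\eta f\|_2\le\|f\|_{4/3}$ for $0\le\eta\le\lambda^{1/4}/\sqrt3$.

We apply this with $\lambda=1/15$ and $\eta=1/4$, using $T_{1/16}=T_{1/4}^2$. Let $w$ be uniform on $[15]^t$, and let $w'$ keep each coordinate of $w$ with probability $1/16$ and otherwise resample it. Every set $X$ of density $\mu$ then satisfies

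$$
\Pr(w\in X,\ w'\in X)\le\mu^{3/2}.\tag{C1}
$$

*Right-angled Coxeter groups* [21]. Let $W$ be generated by $r$ involutions, subject only to the commutation of certain declared pairs. Write $|g|$ for word length, and call a generator $\sigma$ a *descent* of $g$ if $|g\sigma|<|g|$.

- **(W1)** For every generator $\sigma$, we have $|g\sigma|=|g|\pm1$.
- **(W2)** Two distinct descents $\sigma,\sigma'$ of $g$ form a declared pair, and $\sigma'$ is also a descent of $g\sigma$.
- **(W3)** $W$ acts faithfully on $\mathbb Z^r$ as follows. A generator $\sigma$ negates its own basis vector $\mathbf b_\sigma$. It fixes $\mathbf b_{\sigma'}$ if $\sigma,\sigma'$ are a declared pair, and otherwise sends it to $\mathbf b_{\sigma'}+2\mathbf b_\sigma$.

**The game.** Form a bipartite graph $B$ with three copies of each clause and five copies of each variable. Join each copy of a clause to all copies of its variables, so that $B$ is 15-regular.

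Every vertex of $B$ has answer set $[7]$. At a clause, an answer denotes one of its seven satisfying assignments. At a variable, the parity of the answer denotes a truth value. For adjacent vertices $x,x'$, let $\pi_{xx'}(a)\in\{0,1\}$ be the value that answer $a$ at $x$ gives to the variable of the edge $xx'$. Put $\pi_{xx}\equiv0$.

A *window* is a $t$-tuple of edges of $B$, and a *question* is a $t$-tuple of vertices. A question is a *corner* of a window if it selects an endpoint in every coordinate. For two corners $x,x'$ of a window, we define $\pi_{xx'}:[7]^t\to\{0,1\}^t$ coordinatewise.

Draw $(w,x_1,x_2,w')$ uniformly among the quadruples in which $x_1$ and $x_2$ are corners of both windows $w$ and $w'$. In each coordinate, given $w$ and $x_1$, there are 16 possibilities. In one of them $x_2\ne x_1$ and $w'=w$. In the other 15, $x_2=x_1$ and $w'$ is any edge at that vertex. This gives three properties.

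- **(Q1)** Each $w$ occurs in $32^t$ quadruples. Given $w$, each $x_i$ is uniform among its $2^t$ corners.
- **(Q2)** Given $(x_1,x_2)$, the windows $w$ and $w'$ are independent and identically distributed.
- **(Q3)** Given either $x_i$, the pair $(w,w')$ is distributed as in Eq. (C1).

In the game, prover $i$ receives $x_i$ and returns $a_i\in[7]^t$. The provers win if $\pi_{x_1x_2}(a_1)=\pi_{x_2x_1}(a_2)$. A satisfying assignment gives answers $a(x)$ that always win.

Suppose the formula is far from satisfiable and $t=1$. With probability $1/32$, the question $x_1$ is a clause and $x_2$ is a variable. Condition also on their two copy indices. The second prover's answers then form an assignment, so the provers lose with conditional probability at least $\epsilon_0/3$. Parallel repetition with $\eta=\epsilon_0/96$ shows that, for general $t$, they win with probability at most $2^{-\kappa t}$, where $\kappa$ is an absolute constant.

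**Parameters.** Set

$$
\epsilon=\frac{4^{-4\ell}}{10},\qquad\delta=\Big(\frac{\epsilon}{4\ell}\Big)^4,\qquad T=\frac{8\ell}{\delta\epsilon},
$$

and let $t=O(\ell)$ be the least integer with $T^22^{-\kappa t}\le\epsilon$. Then set

$$
f=2\cdot7^t,\qquad p=\Big\lceil\frac{128\cdot98^t\,\ell}{\epsilon}\Big\rceil,\qquad\tau=2^{t+1}p,\qquad\theta=\frac{4f^2}{p^2}.
$$

These choices give $p^{-2}\le\epsilon$ and $4\theta\ell\tau\le\epsilon$.

### 2. Colors and labels

Let $\omega=(\beta,\phi)$ consist of independent uniformly random functions

$$
\beta:\{0,1\}^t\to\{1,2\},\qquad\phi:\{1,2\}\times[7]^t\to[p].
$$

The $J=2\cdot14^tp$ *basic events* are

$$
A(i,y,a,u)=\{\beta(y)=i,\ \phi(i,a)=u\}.
$$

Fix a list $\Omega$ of $Jp^4$ outcomes in which every union of basic events has frequency within $p^{-2}$ of its probability. Such a list exists, because by Hoeffding's inequality a random list fails with probability at most $2^J\cdot2\exp(-2J)<1$. It can be found by exhaustive search in time $\exp(2^{O(\ell)})$. Repeated entries of $\Omega$ are treated as distinct.

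Each basic event has frequency at most $1/(2p)+p^{-2}\le1/p$. Two basic events with different triples $(i,a,u)$ have joint probability at most $p^{-2}$. By inclusion–exclusion, their joint frequency is at most $4p^{-2}$.

A *color* is a triple $c=(x_1,x_2,\omega)$, where $x_1,x_2$ are corners of a common window and $\omega\in\Omega$. Let $\mathcal C(w)$ be the set of colors whose two questions are corners of $w$. The *weight* of $c$ is the number of windows $w$ with $c\in\mathcal C(w)$. It is at most $15^t$ and does not depend on $\omega$. By (Q1), each $\mathcal C(w)$ has total weight

$$
D=32^t|\Omega| .
$$

Note that $D\ge\tau$ and $\theta D\ge15^t$.

A *label* is a tuple $j=(i,x,a,u)$, with $i\in\{1,2\}$, a question $x$, an answer $a\in[7]^t$, and $u\in[p]$. It *covers* the color $(x_1,x_2,\omega)$ if

$$
x_i=x\quad\text{and}\quad\omega\in A\big(i,\pi_{x_ix_{3-i}}(a),a,u\big).\tag{C2}
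$$

Each color is covered by at most $f$ labels. In any $\mathcal C(w)$, the colors covered by both of two distinct labels have total weight at most $4D/p^2$.

Call two colors *compatible* if some label covers both. Call a set $K$ of colors *large* if $K\cap\mathcal C(w)$ has weight greater than $\theta D$ for some $w$.

**Lemma 1.** For every large set $K$ of pairwise compatible colors, exactly one label covers all of $K$.

*Proof.* Uniqueness follows from $4/p^2\le\theta$. Suppose that no label covers all of $K$, and fix $c_0\in K$. A large set has at least two colors, so every color in $K$ is covered by one of the at most $f$ labels covering $c_0$.

For each such label $j$, choose $c_j\in K$ not covered by $j$. Every color in $K$ covered by $j$ is also covered by one of the at most $f$ labels covering $c_j$, and these differ from $j$. Hence each $K\cap\mathcal C(w)$ has weight at most $f^2\cdot4D/p^2=\theta D$, a contradiction. ∎

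### 3. The network

The number of colors grows with the formula, so we first give them names from a bounded set. Tag the vertices of $B$ greedily with elements of $[2^{12}]$, so that distinct vertices within distance three have different tags. This is possible because a ball of radius three has at most 3166 vertices. Write $\chi(x)$ for the tuple of tags of a question.

The *names* of a color and of a label are

$$
\bar c=\big(\chi(x_1),\chi(x_2),\pi_{x_1x_2},\pi_{x_2x_1},\omega\big),\qquad\bar j=(i,\chi(x),a,u).
$$

Each $\pi$ is a $t$-tuple of maps $[7]\to\{0,1\}$, so there are $r=2^{38t}|\Omega|$ possible color names. A label name covers a color name by the rule of Eq. (C2), with questions replaced by their tags.

Let $W$ be the right-angled Coxeter group generated by these $r$ names. Two of them are declared to commute when some label name covers both.

Let $\mathcal C^+(w)$ be the union of $\mathcal C(w')$ over all windows $w'$ that share a corner with $w$. Any two questions occurring in $\mathcal C^+(w)$ are within distance three in each coordinate, so they are equal whenever their tags agree. We obtain the following property.

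- **(N)** Distinct colors in $\mathcal C^+(w)$ have distinct names. If their names are a declared pair, the colors are compatible.

Now set

$$
\alpha=\frac{\epsilon}{6r^2},\qquad b=\Big\lceil\frac{\ell}{\epsilon\alpha}\Big\rceil,\qquad d=bD,\qquad s_0=2b\cdot15^t\,2^r .
$$

These depend only on $\ell$, and $r$, $1/\alpha$, $d$, and $\ln s_0$ are all $2^{O(\ell)}$. Let $R$ be the least integer that is at least $4$, at least $\ln(2b|E(B)|^t)$, and at least the right side of Eq. (6).

Put $q=3^{R+2}$ and $\Gamma=\mathrm{GL}_r(\mathbb Z/q\mathbb Z)$. Reducing the matrices of (W3) modulo $q$ maps $W$ into $\Gamma$. The columns of each generator have absolute sum at most 3, so the entries of $g$ have absolute value at most $3^{|g|}$. Therefore *elements of length at most $R+1$ have distinct images in $\Gamma$*.

The graph $G_0$ has nodes $(w,\gamma,\pm)$, where $w$ is a window and $\gamma\in\Gamma$. For each $c\in\mathcal C(w)\cap\mathcal C(w')$ it has an edge of color $c$ joining

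$$
(w,\gamma,+)\quad\text{and}\quad(w',\gamma\bar c,-).
$$

By (N) this graph is simple. The number of edges of color $c\in\mathcal C(w)$ at a node with window $w$ equals the weight of $c$, so $G_0$ is $D$-regular. Let $N_0$ be its number of nodes.

The final graph $G$ replaces each node of $G_0$ by $b$ copies, and each edge by a complete bipartite graph between the copies. It is $d$-regular and has $N=bN_0=2b|E(B)|^t|\Gamma|$ nodes. Since $q\le|\Gamma|\le q^{r^2}$,

$$
R\le\ln N\le3r^2R.\tag{C3}
$$

This proves Eq. (6). It also shows that $G$ can be built in time $n^{2^{O(\ell)}}$.

### 4. Proof of part (a)

Let $a(x)$ be answers that always win, and select all labels $j=(i,x,a(x),u)$. The names covered by $\bar j$ are commuting involutions, so they generate a subgroup $\Gamma_j\le\Gamma$ of order at most $2^r$.

For each selected $j$ and each left coset of $\Gamma_j$, form one set. It contains all copies of the nodes $(w,\gamma,\pm)$ for which $x$ is a corner of $w$ and $\gamma$ lies in the coset. Each set has at most $s_0$ nodes, and each node lies in $2\cdot2^t\cdot p=\tau$ sets.

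Consider an edge of color $c=(x_1,x_2,(\beta,\phi))$. The answers $a(x_1)$ and $a(x_2)$ project to the same string $y$. Put $i=\beta(y)$ and $u=\phi(i,a(x_i))$. The selected label $j=(i,x_i,a(x_i),u)$ covers $c$, so $\bar c\in\Gamma_j$. Both endpoints therefore lie in one of the sets formed for $j$. ∎

### 5. Proof of part (b)

Suppose that each node of $G_0$ holds a list of labels. We say that an edge is *served* if some label in the lists of both endpoints covers its color. Step 1 turns node sets into lists. Steps 2–4 show that short lists leave many edges unserved, and Step 5 combines these facts.

**Step 1 (one label per membership).** *Let $F$ be a nonempty set of edges of $G_0$ with $s$ endpoints. We can give each endpoint at most one label so that all but $|F|\ln|F|/R+2\theta Ds$ edges of $F$ are served.*

We first cut $F$ into balls by the usual region-growing argument [22]. Choose an endpoint of a remaining edge. Let $m_k$ count the remaining edges that have an endpoint within distance $k$ of it, with distances measured in the remaining graph. Since $1\le m_0\le m_R\le|F|$, some $k\in\{1,\dots,R\}$ satisfies

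$$
m_k-m_{k-1}\le m_k\ln\frac{m_k}{m_{k-1}}\le m_k\frac{\ln|F|}{R}.
$$

Keep the $m_{k-1}$ edges, all of which lie inside the ball of radius $k$, and discard the other $m_k-m_{k-1}$. Delete the ball and its incident edges, and repeat. The balls are disjoint, and at most $|F|\ln|F|/R$ edges are discarded.

Fix one ball, and let $\gamma_0$ be the $\Gamma$-coordinate of its center. Each node $v=(w,\gamma,\pm)$ in the ball has $\gamma=\gamma_0g_v$ for a unique $g_v\in W$ of length at most $R$. If an edge of color $c$ joins $v$ to $v'$ in the ball, then $g_{v'}=g_v\bar c$ holds in $W$. Indeed, both sides have length at most $R+1$ and have the same image in $\Gamma$. Using (W1), direct each kept edge from the longer element to the shorter.

Define

$$
K(v)=\{c\in\mathcal C^+(w):\ \bar c\text{ is a descent of }g_v\}.
$$

By (W2) and (N), these colors are pairwise compatible. If $K(v)$ is large, give $v$ the label supplied by Lemma 1.

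Discard the outgoing edges of every node with out-degree at most $2\theta D$. This discards at most $2\theta Ds$ edges in total. Let $v\to v'$ be a surviving edge, with color $c$ and windows $w,w'$. Let $K$ be the set of colors other than $c$ on the outgoing edges of $v$. It lies in $\mathcal C(w)$ and has weight greater than $2\theta D-15^t\ge\theta D$, so it is large.

By the choice of directions, $K\cup\{c\}\subseteq K(v)$. The windows share a corner, so $K\subseteq\mathcal C^+(w')$, and (W2) then gives $K\subseteq K(v')$. Both endpoints therefore have labels that cover $K$. By Lemma 1 these labels coincide, and the label of $v$ covers $c$. The edge is served.

**Step 2 (light labels).** From now on, suppose that the formula is far from satisfiable. In Steps 2–4 we consider arbitrary lists of total size at most $\ell\tau N_0$.

Let $\Lambda(w,\gamma)$ be the union of the lists at $(w,\gamma,+)$ and $(w,\gamma,-)$. Its average size is at most $2\ell\tau$. A uniform edge of $G_0$ is obtained by drawing $(w,x_1,x_2,w')$, $\gamma$, and $\omega\in\Omega$ independently and uniformly, and putting $c=(x_1,x_2,\omega)$.

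Let $pZ$ be the number of labels in $\Lambda(w,\gamma)$ of the form $(1,x_1,\cdot,\cdot)$ or $(2,x_2,\cdot,\cdot)$. By (Q1),

$$
\mathbb E Z\le\frac{2\ell\tau}{2^tp}=4\ell.\tag{C4}
$$

For a label $j=(i,x,a,u)$, let $\mu_j(\gamma)$ be the fraction of windows $w$ with corner $x$ for which $j\in\Lambda(w,\gamma)$. Let $\bar\mu_j$ be its average over $\gamma$. Then

$$
\sum_{j=(i,x,a,u)}\Pr(x_i=x)\,\bar\mu_j=p\,\mathbb EZ\le4\ell p.\tag{C5}
$$

Call $j$ *light* at $\gamma$ if $\mu_j(\gamma)\le\delta$, and *heavy* otherwise.

Fix $j$, condition on $x_i=x$, and write $x'$ for the other question. For fixed $\gamma$, let $U(\gamma,x')$ be the probability that $j\in\Lambda(w,\gamma)$ given both questions. By (Q2), (Q3), and Eq. (C1),

$$
\mathbb E_{x'}\,U(\gamma,x')^2\le\mu_j(\gamma)^{3/2}.
$$

Let $I$ indicate that $j$ covers $c$. It depends only on $(x',\omega)$, and its average over $\omega$ is at most $1/p$ for every $x'$. Let $I'$ indicate that $j$ is light at $\gamma$. By (Q2), the probability that $j$ is light at $\gamma$ and serves the edge is at most

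$$
\begin{aligned}
\mathbb E\big[I\,I'\,U(\gamma,x')\,U(\gamma\bar c,x')\big]
&\le\mathbb E\big[I\,I'\,U(\gamma,x')^2\big]^{1/2}\ \mathbb E\big[I\,U(\gamma\bar c,x')^2\big]^{1/2}\\
&\le\Big(\frac{\delta^{1/2}\bar\mu_j}{p}\Big)^{1/2}\Big(\frac{\bar\mu_j}{p}\Big)^{1/2}=\frac{\delta^{1/4}\bar\mu_j}{p}.
\end{aligned}
$$

For the second factor we used that $\gamma\bar c$ is uniform on $\Gamma$ for each fixed $c$. By Eq. (C5), the edge is served by a label that is light at $\gamma$ with probability at most $4\ell\delta^{1/4}=\epsilon$.

**Step 3 (popular answers).** Call an answer $a$ *popular* for $(i,x,\gamma)$ if more than half of the $p$ labels $(i,x,a,u)$ are heavy at $\gamma$. Let $k_i$ be the number of popular answers for $(i,x_i,\gamma)$. Each popular answer has $\sum_u\mu_{(i,x,a,u)}(\gamma)>\delta p/2$, so Eq. (C5) gives $\mathbb E(k_1+k_2)\le8\ell/\delta$. By Markov's inequality, $\Pr(k_1+k_2>T)\le\epsilon$.

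Let $\mathcal E$ be the event that some popular answers for $(1,x_1,\gamma)$ and $(2,x_2,\gamma)$ form a winning pair. For each fixed $\gamma$, let each prover return a uniformly random popular answer when one exists. On $\mathcal E\cap\{k_1+k_2\le T\}$ they win with probability at least $T^{-2}$. Their overall winning probability is at most $2^{-\kappa t}$, so

$$
\Pr(\mathcal E)\le\epsilon+T^22^{-\kappa t}\le2\epsilon.\tag{C6}
$$

**Step 4 (heavy labels).** Fix $(w,\gamma,x_1,x_2)$ outside $\mathcal E$. Let $\zeta_{i,a}$ be the fraction of $u\in[p]$ for which the label $(i,x_i,a,u)$ is heavy at $\gamma$ and belongs to $\Lambda(w,\gamma)$. Then $\sum_{i,a}\zeta_{i,a}\le Z$.

For fully random $\omega$, the probability that none of these labels satisfies Eq. (C2) is

$$
\prod_{y\in\{0,1\}^t}\frac{Q_1(y)+Q_2(y)}{2},\qquad Q_i(y)=\prod_{a:\ \pi_{x_ix_{3-i}}(a)=y}(1-\zeta_{i,a}).
$$

Let $\zeta(y)$ be the sum of all $\zeta_{i,a}$ appearing in the factor for $y$. We claim that this factor is at least $4^{-\zeta(y)}$. We use $1-\zeta\ge4^{-\zeta}$ for $0\le\zeta\le1/2$ and consider two cases.

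- If all these $\zeta_{i,a}$ are at most $1/2$, then both $Q_i(y)$ are at least $4^{-\zeta(y)}$.
- Otherwise, suppose by symmetry that some $\zeta_{1,a}>1/2$. Then $a$ is popular. Outside $\mathcal E$, no answer appearing in $Q_2(y)$ is popular, so each has $\zeta_{2,a'}\le1/2$. Hence $Q_2(y)/2\ge4^{-(\zeta(y)-1/2)}/2=4^{-\zeta(y)}$.

The product is therefore at least $4^{-Z}$. The event in question is the complement of a union of basic events, so its frequency in $\Omega$ is at least $4^{-Z}-p^{-2}$.

By Jensen's inequality and Eqs. (C4) and (C6), the probability that no heavy label in $\Lambda(w,\gamma)$ covers $c$ is at least

$$
4^{-4\ell}-\Pr(\mathcal E)-p^{-2}\ge7\epsilon .
$$

Together with Step 2, this shows that *lists of total size at most $\ell\tau N_0$ leave at least a fraction $6\epsilon$ of the edges of $G_0$ unserved.*

**Step 5 (from lists to node sets).** Take a family of node sets in $G_0$, each with at most $N^\alpha$ nodes, of total size at most $\ell\tau N_0$. Assign every covered edge to one set covering it, and apply Step 1 to each resulting nonempty edge set $F$. The labels obtained form lists of total size at most $\ell\tau N_0$.

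We have $|F|\le N^{2\alpha}$, and $G_0$ has $DN_0/2$ edges. By Eq. (C3), the fraction of edges that are covered but not served is at most

$$
\frac{2\alpha\ln N}{R}+4\theta\ell\tau\le6\alpha r^2+\epsilon=2\epsilon .
$$

By Step 4, at least a fraction $4\epsilon$ of the edges are therefore uncovered.

It follows that every family of sets of at most $N^\alpha$ nodes in $G_0$, whatever its total size, satisfies

$$
\frac{\text{total size}}{\ell\tau N_0}+\frac{\text{uncovered fraction}}{4\epsilon}\ge1.\tag{C7}
$$

Finally, take a family in $G$ as in part (b). Choose one of the $b$ copies of each node independently and uniformly, and restrict the family to the resulting copy of $G_0$. The expected total size is $S/b$, and the expected uncovered fraction is $m'/m$. Averaging Eq. (C7) gives

$$
\frac{S}{\ell\tau N}+\frac{m'}{4\epsilon m}\ge1 .
$$

The choice of $b$ and the bound $D\ge\tau$ give $4\epsilon\alpha m=2\epsilon\alpha bDN\ge\ell\tau N$. Hence $S+\alpha m'\ge\ell\tau N$, which is Eq. (7). ∎
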